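\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\title{The distributed dual ascent for strongly monotone games\\ has a sharp asynchrony threshold}
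\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strongly convex optimization, the distributed dual ascent withstands any bounded amount of asynchrony if its step sizes are small. We determine how much of this robustness is left in strongly monotone Lipschitz games with convex coupling constraints. Let $\theta$ be the half-angle of the smallest sector that contains the numerical range of the game Jacobian, and let the update frequency of each agent fluctuate by at most a factor $\kappa$. If $\kappa<\cot^2(\theta/2)$, then, under Slater-type regularity conditions and for any bounded delays, the algorithm with a proximal primal update converges to the variational equilibrium for small enough uncoordinated step sizes. The threshold is sharp for every strongly monotone quadratic game. If $\kappa>\cot^2(\theta/2)$, finitely many copies of the game can be coupled by linear constraints so that, for every small enough common dual step size, some periodic schedule without delays causes divergence. In this sense, the only such games that tolerate every asynchrony bound are the potential games.
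\end{abstract}

\section{Introduction}

Prices are the usual way to share limited resources in a network. Each user reacts to the prices, and each price reacts to the excess demand for its resource. This mechanism, the dual ascent, is most useful if nobody has to wait for anybody else. Bianchi, Ananduta and Grammatico \cite{BAG} proved that this is possible for separable, strongly convex costs: whatever the bound on the delays and on the inter-update intervals, small step sizes ensure convergence. Their proof rests on the increase of the dual function. However, in markets and congested networks the cost of each user also depends on the decisions of the others. The problem is then a game, and in general there is no dual function. This paper asks how much asynchrony the dual ascent tolerates in that case.

\emph{Literature review:} In the partially asynchronous model of Bertsekas and Tsitsiklis \cite[\S7]{BT}, updates and delays are arbitrary within fixed bounds. The dual ascent for optimization was analyzed in this model in \cite{LL,BAG}. For games with coupling constraints, the asynchronous algorithms in \cite{YP,CBGC} build on \cite{ARock} and require random activations, and \cite{CBGC} leaves lossy communication as an open problem. Projective splitting \cite{CE} allows deterministic schedules, but each iteration includes a step computed from all the blocks. Without coupling constraints, deterministic asynchronous play converges under conditions of diagonal dominance type \cite[\S6]{BT}, \cite{WYZJ}, and \cite{WYZJ} shows that it can fail otherwise. Dominance, however, is not inherited by the dual problem.

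\emph{Contributions:} We consider strongly monotone Lipschitz games with the coupling constraints of \cite{BAG}. We show that robustness to asynchrony is governed by two numbers. The first is the \emph{phase} $\theta\in[0,\pi/2)$ of the game, which vanishes exactly for potential games. The second is the factor $\kappa$ by which the update frequency of an agent can vary over time.
\begin{itemize}[leftmargin=*]
\item If $\kappa<\cot^2(\theta/2)$, the asynchronous dual ascent converges for small enough step sizes, under any bounded delays (Theorem~\ref{th:conv}). The primal update includes a proximal term, which can be dropped if the game is diagonally dominant. The local costs and the constraints may be nonlinear and nonsmooth.
\item If $\kappa>\cot^2(\theta/2)$, the conclusion fails for suitably coupled copies of \emph{any} strongly monotone quadratic game of phase $\theta$, even without delays (Theorem~\ref{th:div}).
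\end{itemize}
In the classical model with bound $Q$, the critical value is therefore $Q=\cot^2(\theta/2)$. The case of equality is not decided here.

Some of our tools come from absolute stability theory. For the linear system $\dot y=-D(t)Sy$, with $D(t)$ diagonal, the sufficiency of our condition is an instance of the circle criterion. It also agrees with the small phase theorem in \cite{Phase}, where a gain between $1$ and $\kappa$ is shown to have phase at most $\arcsin\frac{\kappa-1}{\kappa+1}$. Convolution multipliers for monotone maps are due to \cite{ZF,WB}, and testing an evolution equation with a Hilbert transform in time goes back to \cite{Kaplan}. To our knowledge, two ingredients are new. One is a substitute for the descent lemma, valid for nonlinear maps of bounded phase (Lemma~\ref{lem:chain}). The other is a construction showing that memoryless diagonal gains reach the circle-criterion bound (Lemma~\ref{lem:ode}).

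\emph{Notation:} We let $\N=\{0,1,\dots\}$, write $\ii$ for the imaginary unit and $z^*$ for the conjugate transpose, and set $\Delta z(k):=z(k+1)-z(k)$. The normal cone of a convex set $\Omega$ is $\mathrm N_\Omega$, and $\prox_h(z):=\argmin_u h(u)+\frac12\|u-z\|^2$. For a $2\pi$-periodic function, $\hat v(\omega):=\frac1{2\pi}\int_0^{2\pi}v(t)e^{-\ii\omega t}dt$. The constant $C$ may change from line to line.

\section{Problem setup and mathematical background}

The agents $\mc I=\{1,\dots,N\}$ are the nodes of an undirected graph, and $\mc N_i\ni i$ is the neighborhood of agent $i$. Agent $i$ chooses $x_i\in\R^{n_i}$ to minimize $f_i(x_i)+J_i(x)$, where $x:=\col((x_i)_{i\in\mc I})\in\R^n$. The function $f_i$ takes values in $\R\cup\{\infty\}$, while $J_i$ is differentiable in $x_i$ and depends only on $(x_j)_{j\in\mc N_i}$. As in \cite{BAG}, the decisions must satisfy
\begin{equation}\label{eq:constraints}
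\sum_{j\in\mc N_i}c_{i,j}(x_j)\le 0_{p_i},\qquad \sum_{j\in\mc N_i}a_{i,j}(x_j)=0_{r_i},\qquad \forall i\in\mc I,
\end{equation}
with $c_{i,j}:\R^{n_j}\to\R^{p_i}$ and $a_{i,j}(x_j)=A_{i,j}x_j-b_{i,j}$. Any of $n_i,p_i,r_i$ may be zero.

Let $g_{i,j}:=\col(c_{i,j},a_{i,j})$, $g(x):=\col((\sum_{j\in\mc N_i}g_{i,j}(x_j))_{i\in\mc I})$, $\Omega_i:=\R^{p_i}_{\ge0}\times\R^{r_i}$ and $\Omega:=\prod_i\Omega_i$. Let also $f(x):=\sum_if_i(x_i)$, $F_i:=\nabla_{x_i}J_i$, $F:=\col((F_i)_{i\in\mc I})$ and $A:=[A_{i,j}]$, with $A_{i,j}=0$ for $j\notin\mc N_i$.

For $\theta\in[0,\pi/2)$, let $\Sigma_\theta:=\{re^{\ii\phi}\mid r\ge0,\ |\phi|\le\theta\}$. A real square matrix $B$ is \emph{$\theta$-sectorial} if $z^*Bz\in\Sigma_\theta$ for all complex vectors $z$. Taking $z=u+\ii v$ gives
\begin{equation}\label{eq:sector}
|\ip{Bu}{v}-\ip{Bv}{u}|\le\tan\theta\,\big(\ip{Bu}{u}+\ip{Bv}{v}\big)
\end{equation}
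for all real $u,v$. If $B+B^\top\succ0$, the least such $\theta$ is the \emph{phase} of $B$. It is zero exactly when $B=B^\top$, and it is invariant under transposition and congruence.

\begin{assumption}[Regularity and monotonicity]\label{as:game}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Each $f_i$ is proper and closed, and $f_i-\frac{\rho_i}2\|\cdot\|^2$ is convex, with $\rho_i\ge0$. We set $R:=\diag((\rho_iI_{n_i})_{i\in\mc I})$.
\item The map $H(x):=F(x)+Rx$ is Lipschitz and $\mu$-strongly monotone on $\R^n$, with $\mu>0$. Its Jacobian is $\theta$-sectorial almost everywhere.
\item Each $g_{i,j}$ has convex components and is Lipschitz on $\dom f_j$.
\item Some $\bar x\in\inte(\dom f)$ satisfies \eqref{eq:constraints} with strict inequalities, and $A$ has full row rank.
\end{enumerate}
\end{assumption}

\begin{remark}
The sector condition only names a parameter: if $H$ is $L$-Lipschitz and $\mu$-strongly monotone, it holds with $\theta=\arccos(\mu/L)$. The least valid $\theta$, which we call the phase of the game, can be much smaller. It is zero for every potential game, however ill-conditioned. The setting of \cite{BAG} is $F=0$ and $\rho_i>0$.
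\end{remark}

We seek the \emph{variational equilibrium} \cite{FK}. This is the feasible point $x^\star\in\dom f$ that minimizes $f+\ip{F(x^\star)}{\cdot}$ subject to \eqref{eq:constraints}. It exists and is unique by strong monotonicity, and it is a generalized Nash equilibrium.

\subsection{Synchronous dual ascent for games}

For $y\in\Omega$, the function $h_y(x):=f(x)-\frac12\ip{x}{Rx}+\ip{y}{g(x)}$ is proper, closed, convex and separable across the agents. The equilibrium at prices $y$ is the unique point $\chi(y)$ such that $-H(\chi(y))\in\partial h_y(\chi(y))$. With $x=\chi(y)$, this means
\begin{equation}\label{eq:subgrad}
h_y(x')\ge h_y(x)-\ip{H(x)}{x'-x},\qquad\forall x'\in\R^n.
\end{equation}
The ideal dual ascent is $y(k+1)=\proj_\Omega(y(k)-\gamma M(y(k)))$, where $M(y):=-g(\chi(y))$. Adding \eqref{eq:subgrad} to its counterpart for $x'=\chi(y')$ yields
\begin{equation}\label{eq:mono}
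\ip{M(y)-M(y')}{y-y'}\ge\ip{H(x)-H(x')}{x-x'}\ge\mu\|x-x'\|^2.
\end{equation}
Hence $M$ is monotone and, by Assumption~\ref{as:game}(iii), both $\chi$ and $M$ are Lipschitz on $\Omega$. Let $\mc Y^\star$ be the set of zeros of $M+\mathrm N_\Omega$. These are the Lagrange multipliers of the convex program solved by $x^\star$. Thus $\chi=x^\star$ on $\mc Y^\star$, and $\mc Y^\star\neq\varnothing$ by Slater's condition \cite[Th.~28.2]{Rock}. In contrast with \cite{BAG}, $M$ need not be a gradient.

\section{Asynchronous distributed dual ascent}

A \emph{schedule} consists of sets $T_i\subseteq\N$ and integers $0\le\tau^k_{i,j}\le k$. Agent $i$ updates at the steps $k\in T_i$, using the values that its neighbor $j$ held at step $\tau_{i,j}^k$. The agents know neither the schedule nor the counter $k$. We write $x(\tau_i^k):=\col((x_j(\tau^k_{i,j}))_{j\in\mc I})$, with $\tau^k_{i,j}:=k$ for $j\notin\mc N_i$.

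\begin{algo}\label{alg}
Choose step sizes $\gamma_i>0$ and $\alpha_i\in(0,\infty]$, with $\alpha_i<\infty$ if $\rho_i=0$. Start from any $x(0)\in\dom f$ and $y(0)\in\Omega$. If $k\in T_i$, agent $i$ sets
\begin{subequations}
\begin{align}
x_i(k+1)&=\argmin_{x_i}\Big(f_i(x_i)+\ip{F_i(x(\tau_i^k))}{x_i}+\sum_{j\in\mc N_i}\ip{g_{j,i}(x_i)}{y_j(\tau^k_{i,j})}+\frac{\|x_i-x_i(k)\|^2}{2\alpha_i}\Big),\label{eq:xup}\\
y_i(k+1)&=\proj_{\Omega_i}\Big(y_i(k)+\gamma_i\sum_{j\in\mc N_i}g_{i,j}(x_j(\tau^k_{i,j}))\Big).\label{eq:yup}
\end{align}
\end{subequations}
If $k\notin T_i$, it keeps $x_i$ and $y_i$ unchanged.
\end{algo}

For $F=0$ and $\alpha_i=\infty$, this is the iteration in \cite{BAG}. We call a schedule \emph{$Q$-bounded} if $\tau^k_{i,j}\ge k-Q$ and any $Q$ consecutive steps include an update of each agent. This is the assumption in \cite[\S7.1]{BT} and \cite{BAG}. The single number $Q$ limits both the delays and the variation of the update frequencies. These have different effects in games, so we separate them.

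\begin{assumption}[Partial asynchronism with parameters $Q\ge1$, $\kappa\ge1$]\label{as:async}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Bounded fluctuation:} there are integers $0=k_0<k_1<\cdots$, with $k_l-k_{l-1}\le Q$, and real numbers $\nu_i\ge1$, such that agent $i$ performs between $\nu_i$ and $\kappa\nu_i$ updates in each \emph{window} $\{k_{l-1},\dots,k_l-1\}$.
\item \emph{Bounded delays:} $\tau^k_{i,j}\ge k-Q$ for all $i,j,k$.
\end{enumerate}
\end{assumption}

Every $Q$-bounded schedule satisfies Assumption~\ref{as:async} with $\kappa=Q$: take $k_l=lQ$ and $\nu_i=1$.

We say that the game is \emph{diagonally dominant} if $R\succ0$ and $R^{-1}F$ is a contraction in a norm $|x|_\infty=\max_i\|x_i\|/\varpi_i$, with $\varpi_i>0$. We can now state the two main results.

\begin{theorem}\label{th:conv}
Let Assumption~\ref{as:game} hold, and fix $Q$ and $\kappa$ such that
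\begin{equation}\label{eq:threshold}
\kappa\tan^2(\theta/2)<1.
\end{equation}
There is $\bar\alpha>0$ with the following property. Fix primal step sizes such that either
\begin{enumerate}[label=(\alph*),nosep]
\item $\alpha_i\le\bar\alpha$ for all $i$, or
\item the game is diagonally dominant and $\alpha_i=\infty$ for all $i$.
\end{enumerate}
Then there is $\bar\gamma>0$ such that, for all $\gamma_i\in(0,\bar\gamma]$, all schedules satisfying Assumption~\ref{as:async} and all initial conditions, Algorithm~\ref{alg} gives $x(k)\to x^\star$ and $\operatorname{dist}(y(k),\mc Y^\star)\to0$.
\end{theorem}

A \emph{strongly monotone quadratic game} is one with $f_i=\frac{\rho_i}2\|\cdot\|^2$ and $H(x)=Bx+b$, where $B+B^\top\succ0$. Without coupling constraints, the synchronous version of \eqref{eq:xup} is then $x\mapsto x-PH(x)$, with $P:=\diag(((\rho_i+1/\alpha_i)^{-1}I_{n_i})_{i\in\mc I})$. We call the $\alpha_i$'s \emph{stabilizing} if $I-PB$ has spectral radius less than one. Small equal step sizes are stabilizing, and so is $\alpha_i=\infty$ under diagonal dominance.

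\begin{theorem}\label{th:div}
Consider any strongly monotone quadratic game of phase $\theta$, and let
\[
\kappa\tan^2(\theta/2)>1.
\]
Then one can couple finitely many independent copies of the game by constraints $Ax=0$, with each row assigned to an additional agent without decision variables, and choose $Q$, so that Assumption~\ref{as:game} holds with the same $\theta$ and the following is true.

For all stabilizing $\alpha_i$'s (the same in each copy) and every sufficiently small common step size $\gamma_i=\gamma$, there is a periodic schedule for which the sequence $(x(k))_{k\in\N}$ generated by Algorithm~\ref{alg} is unbounded, for almost every initial condition. This schedule has no delays, satisfies Assumption~\ref{as:async}, and is $\lceil\kappa\rceil$-bounded.
\end{theorem}

Call a problem \emph{$Q$-robust} if the conclusion of Theorem~\ref{th:conv}(a) holds over all $Q$-bounded schedules. Taking $\kappa=Q$ in both theorems gives the following.

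\begin{corollary}\label{cor}
Fix a strongly monotone quadratic game of phase $\theta$. Consider all the problems obtained by coupling finitely many copies of it through constraints that satisfy Assumption~\ref{as:game}. All of them are $Q$-robust if $Q\tan^2(\theta/2)<1$, and at least one is not if $Q\tan^2(\theta/2)>1$. In particular, they are all $Q$-robust for every $Q$ if and only if the game is a potential game, that is, $B=B^\top$.
\end{corollary}

\begin{remark}
Condition \eqref{eq:threshold} does not involve the delays, the network, the constraints or the nominal frequencies $\nu_i$. For instance, let each agent update periodically in physical time, with its own period. Cutting physical time into long intervals of equal length shows that Assumption~\ref{as:async}(i) holds for any $\kappa>1$ and a suitable $Q$. Theorem~\ref{th:conv} then applies to \emph{every} game satisfying Assumption~\ref{as:game}, under bounded delays and bounded runs of lost messages.
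\end{remark}

\begin{remark}
For $F=0$, Theorem~\ref{th:conv}(b) recovers the convergence proved in \cite[Th.~1]{BAG}, but not the closed-form step size bound given there. Our $\bar\alpha$ depends on the problem, on $Q$ and on $\kappa$, and $\bar\gamma$ also depends on the $\alpha_i$'s. The threshold is a worst case over the couplings, so a particular problem may tolerate more asynchrony.
\end{remark}

\section{Convergence analysis}

A gradient does no work along a closed curve. We first show that the work of $H$ and $M$ along closed curves is controlled by $\theta$. We then turn this bound into an inequality for sequences, which replaces the descent lemma, and apply it to the primal and the dual updates in turn.

A \emph{loop} is a periodic Lipschitz curve $z$, and $\oint$ denotes the integral over one period. Let $\Lambda$ multiply the Fourier component of angular frequency $\omega$ by $|\omega|$. Thus $\Lambda z$ is the Hilbert transform of $\dot z$, and $\oint\|\Lambda z\|^2=\oint\|\dot z\|^2$. Since $\int_\R|e^{\ii\omega s}-1|^2s^{-2}ds=2\pi|\omega|$, Parseval's identity gives, for loops $w,z$ of the same period,
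\begin{equation}\label{eq:douglas}
\oint\ip{w}{\Lambda z}=\frac1{2\pi}\oint\int_\R\frac{\ip{w(t+s)-w(t)}{z(t+s)-z(t)}}{s^2}\,ds\,dt.
\end{equation}
A monotone Lipschitz map $G$ on a closed convex set $Z$ has the \emph{loop property} if
\begin{equation}\label{eq:loop}
\Big|\oint\ip{G(z)}{\dot z}\Big|\le\tan\theta\oint\ip{G(z)}{\Lambda z}\qquad\text{for every loop $z$ in $Z$}.
\end{equation}

\begin{lemma}\label{lem:loop}
Under Assumption~\ref{as:game}, $H$ has the loop property on $\R^n$, and $M$ has it on $\Omega$.
\end{lemma}

\begin{proof}
The $\theta$-sectorial matrices form a closed convex cone, so by mollification we may assume that $H$ is smooth. Both sides of \eqref{eq:loop} are invariant under a rescaling of time. Passing to Fej\'er means, we may therefore assume that $z$ is a $2\pi$-periodic trigonometric polynomial. Let $\tilde z$ be its harmonic extension to the unit disc, whose normal derivative on the boundary is $\Lambda z$. Let $u,v$ be the two partial derivatives of $\tilde z$, and let $B$ be the Jacobian of $H$ at $\tilde z$. The formulas of Stokes and Green give
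\[
\oint\ip{H(z)}{\dot z}=\iint\big(\ip{Bu}{v}-\ip{Bv}{u}\big),\qquad
\oint\ip{H(z)}{\Lambda z}=\iint\big(\ip{Bu}{u}+\ip{Bv}{v}\big).
\]
The claim for $H$ follows from \eqref{eq:sector}.

Now let $y$ be a loop in $\Omega$. Then $x:=\chi(y)$ is a loop, and $\oint\ip{M(y)}{\Lambda y}\ge\oint\ip{H(x)}{\Lambda x}$ by \eqref{eq:mono} and \eqref{eq:douglas}. By \eqref{eq:subgrad}, the periodic function $\phi(t):=h_{y(t)}(x(t))$ satisfies
\[
\phi(s)-\phi(t)\ge-\ip{H(x(t))}{x(s)-x(t)}-\ip{M(y(s))}{y(s)-y(t)}.
\]
We sum over a partition of one period, in both directions, and refine the partition. This gives $\oint\ip{M(y)}{\dot y}=-\oint\ip{H(x)}{\dot x}$. Hence \eqref{eq:loop} for $M$ follows from \eqref{eq:loop} for $H$.
\end{proof}

In the next two lemmas, $G$ is an $L$-Lipschitz map with the loop property on $Z$, the function $h$ is proper, closed and convex with $\dom h\subseteq Z$, and $z^\star$ is a zero of $G+\partial h$.

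\begin{lemma}[Descent without a potential]\label{lem:chain}
Let $L<1-\sin\theta$ and
\[
\Psi(w,v):=\ip wv+\tfrac12\sin\theta\,(\|w\|^2+\|v\|^2)+L\|v\|^2.
\]
If $z_0=z^\star$ and $w_l\in G(z_l)+\partial h(z_l)$ for $l=1,\dots,K$, then $\sum_{l=1}^K\Psi(w_l,z_l-z_{l-1})\ge0$.
\end{lemma}

\begin{proof}
\emph{Periodic sequences.} We first prove the inequality when, instead of $z_0=z^\star$, the sequence $(z_l,w_l)_{l\in\mathbb Z}$ is $K$-periodic. Inner products and norms of sequences are taken over one period. Write $v_l:=z_l-z_{l-1}$ and $w_l=G(z_l)+\xi_l$, with $\xi_l\in\partial h(z_l)$. Let $z(t)$ be the piecewise affine loop with $z(l)=z_l$, and set
\[
\zeta_l:=\int_{l-1/2}^{l+1/2}\Lambda z(t)\,dt.
\]
By Jensen's inequality, $\|\zeta\|^2\le\oint\|\Lambda z\|^2=\|v\|^2$.

We have $z(t)=\sum_jz_j\varphi(t-j)$, where $\varphi(t):=\max\{1-|t|,0\}$. The Hilbert transform of $\dot\varphi$ is $\lambda(t)=\frac1\pi\log|1-t^{-2}|$, which is even and integrable, with integral zero. Hence $\zeta_l=\sum_j\lambda_jz_{l-j}$, where $\lambda_j:=\int_{j-1/2}^{j+1/2}\lambda$ satisfies $\lambda_j=\lambda_{-j}$ and $\sum_j\lambda_j=0$. Moreover, $\lambda_j<0$ for all $j\ne0$. This is clear for $|j|\ge2$, and direct integration gives $\lambda_1=\frac1{2\pi}\log(5^5/3^9)<0$. Therefore, every $K$-periodic sequence $\eta$ satisfies
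\[
\ip\eta\zeta=\frac12\sum_{j\ne0}|\lambda_j|\sum_{l=1}^K\ip{\eta_l-\eta_{l-j}}{z_l-z_{l-j}}.
\]
Taking $\eta=\xi$ gives $\ip\xi\zeta\ge0$, because $\partial h$ is monotone. Taking $\eta=v$ gives $\ip v\zeta\ge0$: indeed, with $d_l:=z_l-z_{l-j}$, the inner sum is $\sum_l\ip{d_l-d_{l-1}}{d_l}=\frac12\sum_l\|d_l-d_{l-1}\|^2$. By convexity, we also have $\ip\xi v\ge\sum_l(h(z_l)-h(z_{l-1}))=0$. As for $G$,
\[
\sum_{l=1}^K\ip{G(z_l)}{v_l}\ge\oint\ip{G(z)}{\dot z},\qquad
\sum_{l=1}^K\ip{G(z_l)}{\zeta_l}\ge\oint\ip{G(z)}{\Lambda z}-\frac L2\|v\|^2.
\]
The first bound follows from monotonicity. The second holds because $\|z(t)-z_l\|\le\frac12\|\dot z(t)\|$ for $0<|t-l|<\frac12$.

Let $p:=\cos\theta\,v+\sin\theta\,\zeta$ and $p':=\sin\theta\,v-\cos\theta\,\zeta$. The bounds above and \eqref{eq:loop} give $\ip wp\ge-L\|v\|^2$. Also, $\|p'\|\le\|v\|$, since $\|\zeta\|\le\|v\|$ and $\ip v\zeta\ge0$. As $v=\cos\theta\,p+\sin\theta\,p'$, we obtain
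\[
\ip wv\ge-L\|v\|^2-\sin\theta\,\|w\|\|v\|,
\]
which implies $\sum_l\Psi(w_l,v_l)\ge0$.

\emph{General sequences.} It suffices to continue the given sequence back to $(z^\star,0)$ so that the added terms sum to at most any prescribed positive number. Since $L<1$, the map $z'\mapsto\prox_h(z-G(z'))$ is a contraction of $Z$ for every $z$. Thus $G+\partial h$ has an everywhere defined resolvent, and it is maximal monotone. Its set of zeros is then convex, and the proximal point iteration started at $z_K$ converges to a zero $z^\infty$ \cite{PPA}.

Along this iteration $v=-w$, so each step adds $(\sin\theta+L-1)\|w\|^2\le0$. After many steps, we move to $(z^\infty,0)$ at an arbitrarily small cost. We then follow the segment from $z^\infty$ to $z^\star$ in $j$ equal steps with $w=0$, at a total cost $O(1/j)$.
\end{proof}

\begin{lemma}\label{lem:fb}
Let Assumption~\ref{as:async}(i) and \eqref{eq:threshold} hold, with $L$ arbitrary and $h(z)=\sum_ih_i(z_i)$. Let $z(0)\in\dom h$ and
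\begin{equation}\label{eq:fb}
z_i(k+1)=\prox_{\gamma_ih_i}\big(z_i(k)-\gamma_iG_i(z(k))-\gamma_ie_i(k)\big),\qquad k\in T_i,
\end{equation}
while $\Delta z_i(k)=e_i(k)=0$ for $k\notin T_i$. Assume that
\begin{equation}\label{eq:err}
\sum_{k<K}\|e(k)\|^2\le E_0+E_1\sum_{k<K}\|\Delta z(k)\|^2,\qquad\forall K\in\N.
\end{equation}
There is $\bar\gamma>0$, depending only on $L,E_1,Q,\kappa,\theta$, such that the following holds if $\max_i\gamma_i\le\bar\gamma$. For some $w_l\in G(z(k_l))+\partial h(z(k_l))$,
\[
\sum_{k\ge0}\|\Delta z(k)\|^2+\sum_{l\ge1}\|w_l\|^2\le C\big(\|z(0)-z^\star\|^2+E_0\big),
\]
where $C$ depends only on the same five parameters and on the $\gamma_i$'s.
\end{lemma}

\begin{proof}
\emph{Scaling.} Let $\bar\nu_i:=\sqrt\kappa\,\nu_i\in[1,\sqrt\kappa\,Q]$ and $\Gamma:=\diag((\sqrt{\gamma_i\bar\nu_i}\,I)_{i\in\mc I})$. We replace $z,G,h,e$ by $\Gamma^{-1}z$, $\Gamma G(\Gamma\,\cdot)$, $h(\Gamma\,\cdot)$, $\Gamma e$. This preserves the loop property and the form of \eqref{eq:fb}. The step sizes become $1/\bar\nu_i$, and $L,E_1$ become $\|\Gamma\|^2L$ and $\|\Gamma\|^4E_1$. By the choice of $\bar\gamma$, we may thus assume $L\le\epsilon$ and $E_1\le\epsilon^2$, for an $\epsilon\in(0,1-\sin\theta)$ to be fixed later. The symbol $\lesssim$ hides constants that depend only on $Q,\kappa,\theta$.

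Fix $K\ge1$, restrict all sums to the first $K$ windows, and define
\[
U:=\sum_k\|\Delta z(k)\|^2,\qquad I_0:=\|z(0)-z^\star\|^2+E_0,\qquad\eta:=I_0/\epsilon+\epsilon U.
\]
By \eqref{eq:err} and the Lipschitz continuity of $G$,
\begin{equation}\label{eq:small}
\sum_k\|e(k)\|^2+\sum_k\|G(z(k+1))-G(z(k))\|^2\le E_0+2\epsilon^2U\le2\epsilon\eta.
\end{equation}
The point $z^\star$ is fixed by the error-free update, and $\prox$ is nonexpansive. Hence $\|z(k+1)-z^\star\|\le2\|z(k)-z^\star\|+\|e(k)\|$, and so
\begin{equation}\label{eq:first}
\|z(k)-z^\star\|^2\lesssim\eta\qquad\text{for }k\le k_1.
\end{equation}

\emph{The updates vary slowly.} For $k\in T_i$, let $u_i(k):=-\bar\nu_i\Delta z_i(k)$ and $b_i(k):=G_i(z(k))+e_i(k)$. By \eqref{eq:fb}, $u_i(k)-b_i(k)\in\partial h_i(z_i(k+1))$. Let $k<k'$ be consecutive elements of $T_i$. Then $z_i(k')=z_i(k+1)$, and the monotonicity of $\partial h_i$ gives $\ip{u_i(k')-u_i(k)}{u_i(k')}\le\ip{b_i(k')-b_i(k)}{u_i(k')}$. Therefore
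\[
\|u_i(k')\|^2-\|u_i(k)\|^2+\|u_i(k')-u_i(k)\|^2\le\epsilon\|u_i(k')\|^2+\epsilon^{-1}\|b_i(k')-b_i(k)\|^2.
\]
We sum over all such pairs and all agents. Using $k'-k<2Q$, \eqref{eq:small} and \eqref{eq:first}, we get
\begin{equation}\label{eq:slow}
\sum_i\sum_{(k,k')}\|u_i(k')-u_i(k)\|^2\lesssim\eta.
\end{equation}
For $l\ge1$, let $z_l:=z(k_l)$ and $w_{l,i}:=G_i(z_l)+u_i(k)-b_i(k)$, where $k$ is the last update of agent $i$ in window $l$. Then $w_l\in G(z_l)+\partial h(z_l)$. Each window has at most $Q$ steps, so \eqref{eq:small} and \eqref{eq:slow} imply
\begin{equation}\label{eq:uw}
\sum_l\sum_i\ \sum_{k\in T_i\cap[k_{l-1},k_l)}\|u_i(k)-w_{l,i}\|^2\lesssim\eta.
\end{equation}

\emph{Descent.} Let $d_{l,i}$ be the number of updates of agent $i$ in window $l$, divided by $\bar\nu_i$. Thus $d_{l,i}\in[\kappa^{-1/2},\kappa^{1/2}]$. Set $D_l:=\diag((d_{l,i}I)_{i\in\mc I})$ and $z_0:=z^\star$. By \eqref{eq:uw}, together with \eqref{eq:first} for $l=1$,
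\begin{equation}\label{eq:window}
z_l-z_{l-1}=-D_lw_l+\delta_l,\qquad\sum_l\|\delta_l\|^2\lesssim\eta,\qquad U\lesssim\sum_l\|w_l\|^2+\eta.
\end{equation}
Since $\sin\theta=2\tan(\theta/2)/(1+\tan^2(\theta/2))$, condition \eqref{eq:threshold} is equivalent to $\sin\theta<2\sqrt\kappa/(\kappa+1)$. Hence, for all $d\in[\kappa^{-1/2},\kappa^{1/2}]$,
\[
-d+\tfrac12\sin\theta\,(1+d^2)\le-\frac1{\sqrt\kappa}\Big(1-\frac{\kappa+1}{2\sqrt\kappa}\sin\theta\Big)=:-3c<0.
\]
If $\epsilon\kappa\le c$, it follows that $\Psi(w_l,-D_lw_l)\le-2c\|w_l\|^2$. By Young's inequality, $\Psi(w_l,z_l-z_{l-1})+c\|w_l\|^2\lesssim\|\delta_l\|^2$. Lemma~\ref{lem:chain} now gives $\sum_l\|w_l\|^2\lesssim\eta$, and then \eqref{eq:window} yields
\[
U+\sum_l\|w_l\|^2\lesssim I_0/\epsilon+\epsilon U.
\]
We fix $\epsilon$ small enough to absorb the last term, let $K\to\infty$, and undo the scaling.
\end{proof}

The next lemma shows that the decisions track the equilibrium at the current prices. We extend $x(k)$ and $y(k)$ to $k<0$ by their initial values.

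\begin{lemma}\label{lem:track}
Let Assumptions~\ref{as:game}--\ref{as:async} and \eqref{eq:threshold} hold. There is $\bar\alpha>0$, independent of the schedule, such that the following holds in both cases (a) and (b) of Theorem~\ref{th:conv}. For any sequence $(y(k))_{k\in\N}$ in $\Omega$ and all $K\in\N$, the update \eqref{eq:xup} gives
\[
\sum_{k=0}^K\|x(k)-\chi(y(k))\|^2\le C\|x(0)-\chi(y(0))\|^2+C\sum_{k<K}\|\Delta y(k)\|^2,
\]
where $C$ depends only on the problem, $Q$, $\kappa$ and the $\alpha_i$'s.
\end{lemma}

\begin{proof}
\emph{Frozen prices.} Fix $l$ and let $\bar y:=y(k_l)$. Let $x'$ coincide with $x$ up to step $k_l$, and afterwards follow \eqref{eq:xup} with all the prices replaced by $\bar y$. For $s\ge l$, set
\[
X'_s:=\max_{k_s-Q\le k\le k_s}\|x'(k)-\chi(\bar y)\|.
\]
We claim that there are $C$ and $\beta<1$, with the dependence stated in the lemma, such that
\begin{equation}\label{eq:geom}
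X'_s\le C\beta^{s-l}X'_l,\qquad\forall s\ge l.
\end{equation}

In case (a), $x'$ obeys \eqref{eq:fb} with $G=H$, $h=h_{\bar y}$, step sizes $(\rho_i+1/\alpha_i)^{-1}\le\alpha_i$, and $e_i(k)=F_i(x'(\tau_i^k))-F_i(x'(k))$. If $F$ is $L_F$-Lipschitz, then $\|e_i(k)\|\le L_F\sum_{j=k-Q}^{k-1}\|\Delta x'(j)\|$. So, counting time from any $k_s$, \eqref{eq:err} holds with $E_1=NQ^2L_F^2$ and $E_0=4QE_1(X'_s)^2$. Let $\bar\alpha$ be the corresponding step size bound in Lemma~\ref{lem:fb}. By strong monotonicity, the residuals in that lemma satisfy $\|w_j\|\ge\mu\|x'(k_j)-\chi(\bar y)\|$. The lemma therefore gives
\[
\sum_{j\ge s}(X'_j)^2\le C(X'_s)^2,\qquad\forall s\ge l.
\]
Each of these tail sums is thus at most $1-1/C$ times the previous one, which proves \eqref{eq:geom}.

In case (b), the strong convexity of $f_i$ gives $\|x_i'(k+1)-\chi_i(\bar y)\|\le\rho_i^{-1}\|F_i(x'(\tau_i^k))-F_i(\chi(\bar y))\|$ for $k\in T_i$, $k\ge k_l$. Hence $\max_{k-Q\le j\le k}|x'(j)-\chi(\bar y)|_\infty$ is nonincreasing in $k$, and it shrinks by the contraction factor of $R^{-1}F$ every $3Q$ steps. This again proves \eqref{eq:geom}.

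\emph{Moving prices.} Choose $l_0\ge1$ such that $C\beta^{l_0}\le\frac12$ in \eqref{eq:geom}, and define
\[
X_l:=\max_{k_l-Q\le k\le k_l}\|x(k)-\chi(y(k_l))\|,\qquad Y_l:=\sum_{k=k_l-Q}^{k_{l+l_0}-1}\|\Delta y(k)\|.
\]
The objective in \eqref{eq:xup} is strongly convex, and $g$ is Lipschitz on $\dom f$. So the minimizer is a Lipschitz function of the decisions and prices that appear in the objective. By induction over at most $l_0Q$ steps, $\|x(k)-x'(k)\|\le CY_l$ for $k\le k_{l+l_0}$. Since $\chi$ is Lipschitz and $X_l=X_l'$, \eqref{eq:geom} gives
\[
X_{l+l_0}\le\tfrac12X_l+CY_l,\qquad\|x(k)-\chi(y(k))\|\le C(X_l+Y_l)\quad\text{for }k_l\le k\le k_{l+l_0}.
\]
We may assume that $y$ is constant after step $K$, because this does not affect $x(0),\dots,x(K)$. Squaring and summing over $l=0,l_0,2l_0,\dots$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv}}

Take $\bar\alpha$ from Lemma~\ref{lem:track}. The update \eqref{eq:yup} has the form \eqref{eq:fb}, where $G=M$, $h$ is the indicator function of $\Omega$, and
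\[
e_i(k)=\sum_{j\in\mc N_i}\big(g_{i,j}(\chi_j(y(k)))-g_{i,j}(x_j(\tau^k_{i,j}))\big),\qquad k\in T_i.
\]
Since $g$ and $\chi$ are Lipschitz,
\[
\|e(k)\|\le C\sum_{s=k-Q}^k\|x(s)-\chi(y(s))\|+C\sum_{s=k-Q}^{k-1}\|\Delta y(s)\|.
\]
By Lemma~\ref{lem:track}, \eqref{eq:err} holds with a constant $E_1$ that is independent of the $\gamma_i$'s, the schedule and the initial condition. Lemmas~\ref{lem:loop} and~\ref{lem:fb} then provide $\bar\gamma$ such that, for $\gamma_i\le\bar\gamma$,
\[
\sum_k\|\Delta y(k)\|^2<\infty\qquad\text{and}\qquad w_l\to0,
\]
for some $w_l\in M(y^l)+\mathrm N_\Omega(y^l)$, where $y^l:=y(k_l)$.

We next show that $(y^l)$ is bounded. By Assumption~\ref{as:game}(iv), there are a closed ball $\mc B\subset\inte(\dom f)$ around $\bar x$ and a number $\delta>0$ such that
\[
\max_{x\in\mc B}\,(-\ip y{g(x)})\ge\delta\|y\|,\qquad\forall y\in\Omega.
\]
Indeed, on a small ball the inequalities in \eqref{eq:constraints} have a uniform slack, while the equality residuals cover a neighborhood of zero. Let $x^l:=\chi(y^l)$. As $\Omega$ is a cone, $\ip{y^l}{g(x^l)}=-\ip{y^l}{w_l}$. For $x\in\mc B$ and $\xi\in\partial h_0(x)$, \eqref{eq:subgrad} gives
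\begin{align*}
-\ip{y^l}{g(x)}&\le\ip{y^l}{w_l}+h_0(x)-h_0(x^l)+\ip{H(x^l)}{x-x^l}\\
&\le\ip{y^l}{w_l}+\ip{\xi+H(x)}{x-x^l}-\mu\|x-x^l\|^2\le\|y^l\|\|w_l\|+C,
\end{align*}
because $\partial h_0$ and $H$ are bounded on $\mc B$. Hence $(\delta-\|w_l\|)\|y^l\|\le C$, and $(y^l)$ is bounded.

The graph of $M+\mathrm N_\Omega$ is closed, so all the cluster points of $(y^l)$ lie in $\mc Y^\star$. Since $\Delta y(k)\to0$ and the windows have bounded length, $\operatorname{dist}(y(k),\mc Y^\star)\to0$. Thus $\chi(y(k))\to x^\star$. Finally, $x(k)-\chi(y(k))\to0$ by Lemma~\ref{lem:track}. \qed

\section{Divergence analysis}

For a quadratic game and a small dual step size, the prices approximately follow $\dot y=-D(t)Sy$, where the diagonal matrix $D(t)$ collects the current update frequencies. We construct an unstable system of this form, starting from its trajectory. The main obstacle is that $\dot y_j$ and $-(Sy)_j$ must always have the same sign. So a time-varying gain cannot turn a sinusoid into a phase-shifted sinusoid, and the trajectory has to involve many time scales.

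\begin{lemma}\label{lem:ode}
Let $\theta\in(0,\pi/2)$ and $\kappa\tan^2(\theta/2)>1$. There are a real $\theta$-sectorial matrix $S$ with $S+S^\top\succ0$, and a smooth $2\pi$-periodic diagonal matrix $D(t)$ with diagonal entries in $(1/\kappa,1)$, such that the period map of $\dot y=-D(t)Sy$ has an eigenvalue greater than one.
\end{lemma}

\begin{proof}
Call a pair $(v,u)$ of real trigonometric polynomials with zero mean \emph{admissible} if $u=rv$ for a smooth $2\pi$-periodic function $r$ with values in $(1,\kappa)$. Its \emph{cross-spectrum} is $\sigma(\omega):=\hat u(\omega)\overline{\hat v(\omega)}$, for $\omega=1,2,\dots$. Consider the open convex cone
\[
\mc C:=\ii\,\inte\Sigma_\theta=\{c\in\mathbb C\mid\im c>0,\ |\re c|<|c|\sin\theta\},
\]
which contains $\ii$. We shall find finitely many admissible pairs whose total cross-spectrum lies in $\mc C$ at every frequency that occurs in them.

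\emph{Step 1: one admissible pair with $\sum_\omega\sigma(\omega)\in\mc C$.} The hypothesis implies $2\sqrt\kappa/(\kappa+1)<\sin\theta$ and $\kappa>1$. So we can choose $1<a<b<\kappa$ with $2\sqrt{ab}/(a+b)<\sin\theta$. For $\zeta:=\sqrt a-\ii\sqrt b$ and $\zeta':=b\sqrt a-\ii a\sqrt b$, we have
\[
\zeta'\bar\zeta=\sqrt{ab}\,\big(2\sqrt{ab}+\ii(b-a)\big)\in\mc C.
\]
We use the classical near-extremal functions for the Hilbert transform (see, e.g., \cite{Pich}). For $0<p<\frac12$, the function $((1+z)/(1-z))^p$ belongs to the Hardy space $H^2$ of the disc. Its boundary values are $|\cot(t/2)|^pe^{\pm\ii p\pi/2}$ for $\pm t\in(0,\pi)$. Let $\psi_p$ be the multiple of this boundary function that is positive on $(0,\pi)$ and satisfies $\sum_{\omega\ge0}|\hat\psi_p(\omega)|^2=1$. On $(-\pi,0)$, it equals $|\psi_p|e^{-\ii p\pi}$. Since $|\cot(t/2)|^{1/2}$ is in $L^1$ but not in $L^2$, we have $\psi_p\to0$ in $L^1$ as $p\uparrow\frac12$.

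Let $v_p:=\re(\zeta\psi_p)$ and $u_p:=\re(\zeta'\psi_p)$. Let $r_0:=b$ on $(0,\pi)$ and $r_0:=a$ on $(-\pi,0)$. The difference $u_p-r_0v_p$ vanishes on $(0,\pi)$ and equals $(b-a)\sqrt a\cos(p\pi)|\psi_p|$ on $(-\pi,0)$. Hence it tends to zero in $L^2$. Moreover,
\[
\sum_{\omega\ge1}\hat u_p(\omega)\overline{\hat v_p(\omega)}=\tfrac14\zeta'\bar\zeta\,(1-|\hat\psi_p(0)|^2)\to\tfrac14\zeta'\bar\zeta\in\mc C.
\]
Let $\Pi_r$ be the orthogonal projection of $L^2$ onto $\{1,r\}^\perp$. Since $v_p\to0$ in $L^1$, we have $\Pi_{r_0}v_p-v_p\to0$ in $L^2$. The sum above is a bounded bilinear form on real $L^2$, and $v_p$ is bounded in $L^2$. Thus, for $p$ close to $\frac12$, the function $v^0:=\Pi_{r_0}v_p$ satisfies
\[
\sum_{\omega\ge1}\widehat{r_0v^0}(\omega)\,\overline{\widehat{v^0}(\omega)}\in\mc C.
\]
Finally, let $r$ be a Fej\'er mean of $r_0$, let $v$ be the image under $\Pi_r$ of a Fej\'er mean of $v^0$, and let $u:=rv$. Then $a\le r\le b$, and $(v,u)$ is admissible. As the orders of the means grow, $r\to r_0$ boundedly almost everywhere. Since $1$ and $r_0$ are linearly independent, it follows that $v\to v^0$ and $u\to r_0v^0$ in $L^2$. For large orders, we therefore have $\bar\sigma:=\sum_\omega\sigma(\omega)\in\mc C$.

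\emph{Step 2: spreading the phase over all frequencies.} Let $q\ge2$ bound the degrees of $v$ and $u$. We average over a multiplicative F{\o}lner set. For an integer $\ell>q$, let $\mc F$ be the set of products of the primes up to $q$, with all exponents in $\{0,\dots,\ell-1\}$. Define
\[
\mc F^+:=\bigcup_{s=1}^qs\mc F,\qquad\mc F^-:=\bigcap_{s=1}^qs\mc F,\qquad\partial\mc F:=\mc F^+\setminus\mc F^-.
\]
If there are $d$ primes up to $q$, then $|\mc F^+|\le(\ell+q)^d$ and $|\mc F^-|\ge(\ell-q)^d$. Hence $|\partial\mc F|/|\mc F^-|\to0$ as $\ell\to\infty$.

The pairs $(v(jt),u(jt))$, $j\in\mc F$, are admissible and contain only frequencies in $\mc F^+$. Their total cross-spectrum at $\omega$ is the sum of $\sigma(s)$ over the $s\le q$ such that $\omega\in s\mc F$. It equals $\bar\sigma$ on $\mc F^-$, and its modulus never exceeds $\sigma_{\max}:=\sum_s|\sigma(s)|$.

It remains to correct the frequencies in $\partial\mc F$. Fix $\lambda>0$ such that $c+\ii\lambda\in\mc C$ whenever $|c|\le\sigma_{\max}$. Fix also $\delta\in(0,1)$ with $\frac{1+\delta}{1-\delta}<\sqrt\kappa$. For $\omega\in\partial\mc F$ and $\omega'\in\mc F^-$, the pair
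\[
\Big(\cos(\omega't)\big(1+\delta\cos((\omega+\omega')t)\big),\ \ \sqrt\kappa\cos(\omega't)\big(1-\delta\sin((\omega+\omega')t)\big)\Big)
\]
is admissible, and it contains only the three distinct frequencies $\omega'$, $\omega$ and $\omega+2\omega'$. Its cross-spectrum is $\sqrt\kappa/4$ at the first and $\ii\sqrt\kappa\,\delta^2/16$ at the other two. We multiply the pair by a constant, so that these values become $4\lambda/(\delta^2|\mc F^-|)$ and $\ii\lambda/|\mc F^-|$. We then add all such pairs to the family. The total cross-spectrum is now as follows.
\begin{itemize}[nosep]
\item On $\partial\mc F$, it is $c+\ii\lambda'$, with $|c|\le\sigma_{\max}$ and $\lambda'\ge\lambda$.
\item On $\mc F^-$, it is $\bar\sigma+4\lambda|\partial\mc F|/(\delta^2|\mc F^-|)+\ii\lambda'$, with $\lambda'\ge0$.
\item At any other frequency that occurs, it is $\ii\lambda'$, with $\lambda'>0$.
\end{itemize}
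For $\ell$ large, all these values lie in $\mc C$.

\emph{Step 3: the matrix $S$.} Let $m_0$ be the number of pairs and $\mc W$ the set of positive frequencies that occur in them. Fix an integer $m_1>2\max\mc W$. We stack the time shifts of all the pairs by $2\pi j/m_1$, $j=0,\dots,m_1-1$, into vectors $\mathbf v(t),\mathbf u(t)\in\R^{m_0m_1}$. Then $\mathbf v=D(t)\mathbf u$, where $D(t)$ collects the reciprocals of the shifted functions $r$ and is as in the statement. For $\omega\in\mc W$, we have $\hat{\mathbf v}(\omega)^*\hat{\mathbf u}(\omega)\in\mc C$, and both vectors belong to
\[
\mc V_\omega:=\col\big((e^{2\pi\ii\omega j/m_1})_{j=0}^{m_1-1}\big)\otimes\mathbb C^{m_0}.
\]
The subspaces $\mc V_\omega$, $\omega\in\pm\mc W$, are mutually orthogonal, and $\mc V_{-\omega}$ is the conjugate of $\mc V_\omega$.

For $\omega\in\mc W$, let $a_\omega:=\hat{\mathbf v}(\omega)/(\eta+\ii\omega)$ and $b_\omega:=-\hat{\mathbf u}(\omega)$. For $\eta=0$,
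\[
a_\omega^*b_\omega=-\ii\,\hat{\mathbf v}(\omega)^*\hat{\mathbf u}(\omega)/\omega\in\inte\Sigma_\theta.
\]
We fix $\eta>0$ so small that $a_\omega^*b_\omega\in\inte\Sigma_\theta$ still holds for all $\omega\in\mc W$. Write $z\in\mc V_\omega$ as $z=\xi a_\omega+z'$, with $z'\perp a_\omega$, and define $Sz:=\xi b_\omega+s_0z'$. Then
\[
z^*Sz=|\xi|^2a_\omega^*b_\omega+\xi\,(z')^*b_\omega+s_0\|z'\|^2.
\]
For any $\epsilon>0$, the middle term has modulus at most $\epsilon|\xi|^2+\|b_\omega\|^2\|z'\|^2/\epsilon$. Taking $\epsilon$ small and then $s_0>0$ large, we get $z^*Sz\in\inte\Sigma_\theta$ for all nonzero $z\in\mc V_\omega$.

We extend $S$ to $\mc V_{-\omega}$ by conjugation, and to the orthogonal complement of all these subspaces as the identity. Then $S$ is real and $\theta$-sectorial, and $S+S^\top\succ0$. The nonzero function
\[
y(t):=2e^{\eta t}\sum_{\omega\in\mc W}\re(a_\omega e^{\ii\omega t})
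\]
satisfies $\dot y=e^{\eta t}\mathbf v$ and $Sy=-e^{\eta t}\mathbf u$. Hence $\dot y=-D(t)Sy$ and $y(2\pi)=e^{2\pi\eta}y(0)\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:div}}

Take $S$ and $D(t)=\diag((d_j(t))_j)$ from Lemma~\ref{lem:ode}, and let $\Phi$ be the period map.

\emph{The constraints.} Let $B_s:=\left[\begin{smallmatrix}1&s\\-s&1\end{smallmatrix}\right]$. By the normal form of skew-symmetric matrices, a real matrix with positive definite symmetric part is congruent to a direct sum of blocks $B_s$ and possibly a scalar block $1$. Its phase is the largest $\arctan|s|$ among these blocks.

The matrix $B^{-1}=B^{-1}B^\top B^{-\top}$ has phase $\theta$. So there is a two-row matrix $V$ with $VB^{-1}V^\top=B_{\tan\theta}$, and swapping its rows gives $B_{-\tan\theta}$. Each block in the normal form of $S$ is a convex combination of these two matrices, or a diagonal entry of one of them. Therefore $S=\sum_{l=1}^{n_c}A_lB^{-1}A_l^\top$ for some $n_c$ and some real matrices $A_l$. Let $A:=[A_1\ \cdots\ A_{n_c}]$ and $\mathbf B:=I_{n_c}\otimes B$, so that
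\[
S=A\mathbf B^{-1}A^\top.
\]
Since $S$ is invertible, $A$ has full row rank. We take $n_c$ copies of the game, the constraints $Ax=0$, one new agent for each row, and the complete graph. Assumption~\ref{as:game} then holds with the same $\theta$.

\emph{The schedule.} There are no delays, and the players of the game update at every step. The schedule has period $K:=\lfloor2\pi/\gamma\rfloor$. For $0\le k<K$, the agent of row $j$ updates if and only if $k=K-1$ or
\[
\Big\lfloor\sum_{s=0}^kd_j(\gamma s)\Big\rfloor>\Big\lfloor\sum_{s=0}^{k-1}d_j(\gamma s)\Big\rfloor.
\]
Since $d_{\min}:=\min_{j,t}d_j(t)>1/\kappa$, this schedule is $\lceil\kappa\rceil$-bounded. Fix an integer $Q\ge\kappa$ with $Qd_{\min}-2\ge Q/\kappa$, and let $\gamma$ be so small that $K\ge Q$. Any $Q$ consecutive steps then meet at most two periods, so they contain between $Q/\kappa$ and $Q$ updates of each agent. Thus Assumption~\ref{as:async} holds with $k_l=lQ$ and $\nu_i=Q/\kappa$.

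\emph{Averaging.} We measure $x$ and $y$ from the unique primal-dual solution. Let $\mathbf P:=I_{n_c}\otimes P$, and let $E_k$ be the diagonal $0$-$1$ matrix that marks the rows updated at step $k$. In the variables $\xi:=x+\mathbf B^{-1}A^\top y$ and $y$, Algorithm~\ref{alg} reads
\[
\Delta y(k)=\gamma E_k\big(A\xi(k)-Sy(k)\big),\qquad\xi(k+1)=(I-\mathbf P\mathbf B)\xi(k)+\mathbf B^{-1}A^\top\Delta y(k).
\]
Consider an initial condition of norm at most one, and $0\le k\le K$. The matrix $I-\mathbf P\mathbf B$ is a contraction in some norm, with factor $\beta<1$. In the corresponding product norm, each step expands the state by at most a factor $1+C\gamma$. So the state is bounded uniformly in $\gamma$. It follows that $\|\Delta y(k)\|\le C\gamma$ and $\|\xi(k)\|\le C(\beta^k+\gamma)$.

Within a period, the partial sums of $E_k-D(\gamma k)$ have norm at most $2$. Summation by parts therefore gives
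\[
y(k)=y(0)-\gamma\sum_{s<k}D(\gamma s)Sy(s)+O(\gamma).
\]
By Gronwall's inequality, $y(K)=\Phi y(0)+O(\gamma)$. Thus the linear map $(\xi(0),y(0))\mapsto(\xi(K),y(K))$ converges to $\diag(0,\Phi)$ as $\gamma\to0$, and its spectral radius exceeds one for all small $\gamma$.

Consequently, for initial conditions outside a proper subspace, the state grows exponentially along the multiples of $K$. If $x(k)$ were bounded, \eqref{eq:yup} would allow only linear growth. Hence $x(k)$ is unbounded. \qed

\begin{remark}
Without coupling constraints, Theorem~\ref{th:conv}(a) concerns asynchronous proximal gradient play. Condition \eqref{eq:threshold} is sharp for this class as well. Indeed, $S$ is the Jacobian of a strongly monotone quadratic game with scalar players, and the averaging argument without $\xi$ shows that $y(k+1)=y(k)-\gamma E_kSy(k)$ is unstable for all small $\gamma$.
\end{remark}

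\section{Illustrative example}

Consider pairs of scalar players with costs
\[
\tfrac12x_1^2+\epsilon x_1x_2\qquad\text{and}\qquad\tfrac12x_2^2-\epsilon x_1x_2,\qquad0<\epsilon<1.
\]
With $f_i=\frac12x_i^2$ and $\rho_i=1$, the game is diagonally dominant, and \eqref{eq:xup} with $\alpha_i=\infty$ is the exact best response. At fixed prices, these responses converge under every $Q$-bounded schedule, for every $Q$. Any failure is therefore caused by the price updates.

The phase is $\theta=\arctan\epsilon$, so the critical asynchrony bound is
\[
\cot^2(\theta/2)=\big(1+\sqrt{1+\epsilon^2}\big)^2/\epsilon^2.
\]
For $\epsilon=\frac12$, it equals $9+4\sqrt5\approx17.94$. If $Q\le17$, small dual step sizes ensure convergence, for any number of pairs and any coupling allowed by Assumption~\ref{as:game}. If $Q\ge18$, there is a linear coupling for which every small common dual step size admits a divergent $Q$-bounded schedule. As $\epsilon\to0$, the critical bound grows like $4/\epsilon^2$, and the limit is the setting of \cite{BAG}.

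\section{Conclusion}

For strongly monotone games with regular convex coupling constraints and small step sizes, the distributed dual ascent with proximal primal updates tolerates any bounded delays and any fixed differences between the update frequencies. What it cannot always tolerate is a fluctuation of these frequencies over time. The worst-case limit is the factor $\cot^2(\theta/2)$, which is infinite only for potential games. Closed-form step sizes, convergence rates and the behavior exactly at the threshold are not addressed here.

\end{document}
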